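# MAXIMUM LIKELIHOOD ESTIMATION FOR DISTRIBUTIONS WITH INCREASING FAILURE RATE AND BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a life distribution $F$ is known to have increasing failure rate (IFR), it can be estimated by maximum likelihood, as Grenander [8] showed. The likelihood is unbounded, so Marshall and Proschan [11] bound the failure rate by $M$, maximize, and let $M\to\infty$. They prove that the resulting estimator is consistent. Suppose we also know that the density does not exceed $B$. The likelihood is now bounded and the class is smaller, and one might expect the method to do at least as well. We show that it fails, and we determine exactly how much of the bound $M$ must be kept to save it.

Assume that $F$ is IFR, with a bounded density $f$ and support beginning at $0$. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to $1$ or less. Our results are as follows.

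(a) For any $B\ge\sup f$, maximum likelihood estimators in the class of IFR life distributions with density at most $B$ exist. They all converge to the uniform distribution on $[0,1/B]$, whatever $F$ may be (Section 2).

(b) Let the failure rate also be bounded by $M_n\to\infty$. Unless $F$ is that uniform distribution, the estimator is consistent if and only if $\log^*M_n=o(n)$. Thus $M_n$ may be a tower of $o(n)$ exponentials, and no more. We find the limit of the estimator whenever $n^{-1}\log^*M_n$ converges (Section 4).

(c) Let both bounds be finite and vary, with $M_n\ge n^{10}$ and $\liminf B_n>\sup f$. The condition for consistency becomes $(\log^*M_n-\log^*B_n)^+=o(n)$. When it holds, the estimator is within $O(n^{-1}\log^3n)$ of the estimator of [11] computed after discarding about $(\log^*M_n-\log^*B_n)^+$ of the largest observations (Section 5).

(d) The failure persists for the multinomial likelihood of data rounded to a grid of width $h_n\le n^{-5}$. Here (b) holds with $1/h_n$ in place of $M_n$ (Section 6).

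Later work on the estimator of [11] includes the limit distribution of Prakasa Rao [12] and Wang's [16] consistency theorem for approximate maximizers. Inconsistency is known for specially constructed families [1], [6], for starshaped distributions [2], and for distributions with increasing failure rate average [4]. The last of these results is the closest to ours, but it concerns a class larger than the IFR class, in which densities are unbounded. As in those examples, our trouble comes from peaks of small mass. Here the peaks have bounded height, and each one costs an exponentiation of the failure rate.

A bound that is relaxed as $n$ grows is a sieve [7]. For finite location-scale mixtures, Tanaka and Takemura [14] show that a lower bound $\exp(-n^d)$, $0<d<1$, on the scales gives consistency. We know of no earlier threshold of the kind in (b).

**2. Formulation of the problem, and an example.** Monotonicity is meant in the weak sense, $\bar G=1-G$, and $\|\cdot\|$ is the supremum norm. A continuous distribution $G$ with $G(0)=0$ is IFR if $R_G=-\log\bar G$ is convex where it is finite. There we let $r_G$ be the right derivative of $R_G$ and put $g=r_G\bar G$; elsewhere $g=0$. Let $\mathfrak F^M_B$ be the class of such $G$ with $r_G\le M$ and $g\le B$, and write $\mathfrak F_B$ when $M=\infty$. We put $\log^*\infty=\infty$.

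Throughout, $F$ is a continuous IFR distribution whose support has endpoints $0$ and $\beta\le\infty$, and $b=\sup f<\infty$. Then $f>0$ on $(0,\beta)$, and $F$ has a finite mean. The ordered sample is $X_1<\cdots<X_n$, and $\Delta_i=X_{i+1}-X_i$. A maximum likelihood estimator in a class is any member maximizing $L(G)=\sum\log g(X_i)$. Our statements hold for every choice of maximizer. The letter $C$ denotes constants not depending on $n$.

LEMMA 2.1. *Let $\epsilon>0$ and $0<\eta<\frac12$, and let $s=\lceil A\log n\rceil$ with $A=A(\eta)$ sufficiently large. With probability one, for all large $n$,*

(i) *$X_1\ge n^{-4}$, $X_n\le n$, and every $\Delta_i\ge2n^{-4}$;*

(ii) *at most $3b\epsilon n$ of the $\Delta_i$ are less than $\epsilon/n$;*

(iii) *$X_{i+s}-X_i\ge(1-\eta)s/(nb)$ for $i\le n-s$.*

PROOF. The lower bounds in (i) fail with probability $O(n^{-2})$, since $f\le b$. The upper bound follows from the finite mean. Next, $b\Delta_i\ge F(X_{i+1})-F(X_i)$. These differences are jointly distributed as $E_i/(E_0+\cdots+E_n)$, with independent standard exponential $E_i$. By Chernoff's bounds, (ii) and (iii) fail with probability $O(n^{-2})$. The Borel-Cantelli lemma applies. ||

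Everything rests on one construction. Let $G\in\mathfrak F_B$ and $G(X_j)<1$. Define $G^{(j)}$ to equal $G$ on $[0,X_j]$ and to have, on $[X_i,X_{i+1})$ for $i=j,\dots,n$ (with $X_{n+1}=\infty$), the constant failure rate $r_i$, where

$$r_j=B/\bar G(X_j),\qquad r_{i+1}=r_i\exp(r_i\Delta_i).\tag{2.1}$$

For $x<X_j$ we have $r_G(x)\le B/\bar G(x)\le r_j$, so $G^{(j)}$ is IFR. Its density equals $B$ at each of $X_j,\dots,X_n$, and decreases on each $[X_i,X_{i+1})$, $i\ge j$. Hence $G^{(j)}\in\mathfrak F_B$.

THEOREM 2.2. *Let $B\ge b$. The maximum of the likelihood over $\mathfrak F_B$ is $B^n$. With probability one, every sequence of maximizers converges uniformly to the uniform distribution on $[0,1/B]$.*

PROOF. For the first assertion take $j=1$ in (2.1), with $G$ exponential of rate $B$. The second is the case $M_n=\infty$ of Theorem 4.1 below. ||

Nothing similar arises from a density bound in the decreasing failure rate case. There, for absolutely continuous distributions, $\sup g=\sup r_G$, and the two bounds are the same.

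**3. Structure of the estimators.** In this section $n\ge4$, and the sample satisfies Lemma 2.1(i). Put

$$k=\big(\log^*M-\log^*\max(B,n)-3\big)^+ .\tag{3.1}$$

For finite $M$, this differs from $(\log^*M-\log^*B)^+$ by at most $\log^*n+3$. We first show that the bound $M$ pays for about $k$ steps of (2.1).

LEMMA 3.1. (i) *Let $k\ge1$ and $\max(1,n-k)\le j\le n$. If $G\in\mathfrak F_B$ and $R_G(X_j)\le n^2$, then $G^{(j)}\in\mathfrak F^M_B$.*

(ii) *If numbers $n^{10}\le r_j\le\cdots\le r_n\le M$ satisfy $r_{i+1}\ge\exp(n^{-4}r_i-n^2)$ for $j\le i<n$, then $n-j\le\log^*M-\log^*r_j+1$.*

PROOF. We may assume $M<\infty$.

(i) With $r_i$ from (2.1), let $y_i=\max(r_i,2n+2)^2$ and $t=\max(B,n)$. Since $r_{i+1}\le\exp[(n+1)r_i]$, we have $y_{i+1}\le e^{y_i}$. Also $y_j\le t^2e^{2t^2}\le e^{3t^2}\le\exp e^t$, as $t\ge4$. Therefore
$$\log^*r_n\le n-j+\log^*t+2<\log^*M,$$
and so $r_n<M$.

(ii) Here $n^{-4}r_i-n^2\ge2\sqrt{r_i}$, so $\sqrt{r_{i+1}}\ge\exp\sqrt{r_i}$. Thus $\log^*M\ge n-j+\log^*\sqrt{r_j}$. Now use $\sqrt{r_j}\ge\log r_j$. ||

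For the rest of the section let $M<\infty$. The density bound is not a convex constraint on the failure rate, but it can be absorbed into a concave objective. Let $\mathcal C$ be the set of vectors $\rho$ with $0<\rho_1\le\cdots\le\rho_n\le M$. The *step distribution* of $\rho$ has failure rate $0$ before $X_1$ and $\rho_i$ on $[X_i,X_{i+1})$. Put

$$P_i=\sum_{j<i}\rho_j\Delta_j,\qquad \ell_i=\log\rho_i-P_i,\qquad L_m(\rho)=\sum_{i<m}\ell_i+\sum_{i\ge m}\min(\ell_i,\log B).$$

Each $L_m$ is concave. It attains its maximum on $\mathcal C$, because it is continuous and tends to $-\infty$ as $\rho_1\to0$. Call the index $i$ *high* if $\ell_i\ge\log B$. Call it a *knot* if $i=1$ or $\rho_{i-1}<\rho_i$.

LEMMA 3.2. *The maximum of $L$ over $\mathfrak F_B^M$ is attained by a step distribution. If $\tilde F$ is any maximizer, then $\rho_i=r_{\tilde F}(X_i)$ maximizes $L_1$, and $\log\tilde f(X_i)=\min(\ell_i,\log B)$ for all $i$. If $i$ is not high, $\tilde F$ agrees on $[0,X_i]$ with the step distribution of $\rho$.*

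PROOF. Let $G\in\mathfrak F^M_B$ have positive likelihood, and let $\rho_i=r_G(X_i)$. The failure rate of $G$ is at least that of the step distribution, so $R_G(X_i)\ge P_i$. Hence $\log g(X_i)\le\min(\ell_i,\log B)$ and $L(G)\le L_1(\rho)$.

Conversely, given $\rho\in\mathcal C$, define recursively $\rho_i'=\min\{\rho_i,B\exp P_i(\rho')\}$. This sequence is increasing, and its step distribution is in $\mathfrak F^M_B$. Since $\rho'\le\rho$, we have $\ell_i(\rho')\ge\min(\ell_i(\rho),\log B)$. So the two maxima are equal, and for a maximizer $\log\tilde f(X_i)=\min(\ell_i,\log B)$. If $i$ is not high, this gives $R_{\tilde F}(X_i)=P_i$, and the last assertion follows. ||

LEMMA 3.3. *Let $\rho$ maximize $L_m$. There are weights $w_i\in[0,1]$, with $w_i=1$ if $i<m$ or if $i$ is not high, such that, writing $W_i=\sum_{j\ge i}w_j$,*

$$\Gamma_c\equiv\sum_{i<c}(w_i-\rho_iW_{i+1}\Delta_i)\ge0\quad(1\le c\le n),\qquad\Gamma_c=0\ \text{ at knots}.\tag{3.2}$$

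*If $W_1>0$, then $W_c>0$ at knots. Whenever $W_c>0$,*

$$P_c=\sum_{i<c}\frac{w_i}{W_{i+1}}+\sum_{i<c}\Gamma_i\Big(\frac1{W_{i+1}}-\frac1{W_i}\Big)-\frac{\Gamma_c}{W_c}\ \ge\ \log\frac{W_1}{W_c}-\frac{\Gamma_c}{W_c}.\tag{3.3}$$

PROOF. $L_m(\rho)$ is the minimum of
$$K(\rho,w)=\sum[w_i\ell_i+(1-w_i)\log B]$$
over $w\in[0,1]^n$ with $w_i=1$ for $i<m$. The function $K$ is continuous, concave in $\rho$ and affine in $w$, and $w$ ranges over a compact convex set. By the minimax theorem [13], some $w$ has $\sup K(\cdot,w)=\max L_m$. For our $\rho$, then, $L_m(\rho)=K(\rho,w)=\sup K(\cdot,w)$. The first equality forces $w_i=1$ when $i$ is not high.

Now multiply $\rho_1,\dots,\rho_{c-1}$ by $t$. The derivative of $K$ at $t=1$ is $\Gamma_c$. Values $0<t<1$ are always admissible, and values slightly above $1$ are admissible if $c$ is a knot. This proves (3.2).

If $W_c=0<W_1$, let $j$ be the last index of positive weight. Then $\Gamma_c=\Gamma_j+w_j>0$, so $c$ is not a knot. Finally, (3.3) follows on summing $\rho_i\Delta_i=(w_i+\Gamma_i-\Gamma_{i+1})/W_{i+1}$ by parts and using $w_i/W_{i+1}\ge\log(W_i/W_{i+1})$. ||

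COROLLARY 3.4. *If $k\ge1$, every maximum likelihood estimator in $\mathfrak F^M_B$ has $\tilde f(X_j)=B$ for all $j\ge\max(1,n-k)$.*

PROOF. Otherwise some such $j$ is not high. Then $W_j\ge1$, and (3.2) gives $R_{\tilde F}(X_j)=P_j\le n$. By Lemma 3.1(i), $\tilde F^{(j)}$ is in $\mathfrak F_B^M$. It has a larger likelihood than $\tilde F$. ||

**4. Consistency and inconsistency.** Fix $B\ge b$. For $0\le\theta\le1$ let $x_\theta=F^{-1}(1-\theta)$, with $x_0=\beta$ and $x_1=0$, and let $\xi=\max(x_\theta,1/B)$. Note that $\xi\le\beta$. If $x_\theta\le1/B$, let $\Phi_\theta$ be the uniform distribution on $[0,1/B]$. Otherwise let $\Phi_\theta$ have the density

$$\varphi(x)=\min\{B,\lambda f(x)\},\qquad0\le x<x_\theta,\tag{4.1}$$

where $\lambda\ge1$ makes the total mass one. In both cases the density $\varphi$ of $\Phi_\theta$ vanishes outside $[0,\xi)$, and $f\le\varphi\le B$ on that interval.

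The distribution $\Phi_\theta$ is IFR. To check this for (4.1), put $u=\varphi/\bar\Phi_\theta$ and let $x<x'<\xi$. If $\varphi(x')=B$, then plainly $u(x)\le u(x')$. If not, let $z$ be the last point of $[x,x']$ where $\varphi=B$ (recall that $f$ is upper semicontinuous there), or let $z=x$ if there is no such point. Then $u(x)\le u(z)$. On $[z,x']$ the difference $\lambda\bar F-\bar\Phi_\theta$ is a nonnegative constant, so $\lambda f/\bar\Phi_\theta=r_F\cdot\lambda\bar F/\bar\Phi_\theta$ is increasing there. This function is at least $u$ at $z$ and equals $u$ at $x'$. Hence $u(z)\le u(x')$.

THEOREM 4.1. *Let $B\ge b$, let $M_n\to\infty$ (infinite values are allowed), and suppose that $\min(1,n^{-1}\log^*M_n)\to\theta$. If $\tilde F_n$ is a maximum likelihood estimator in $\mathfrak F^{M_n}_B$, then $\|\tilde F_n-\Phi_\theta\|\to0$ with probability one.*

We prove two lemmas under these hypotheses. Write

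$$D_n(G)=n^{-1}\sum\log[B/g(X_i)],\qquad J=\int_0^\xi\log(B/\varphi)\,dF .$$

LEMMA 4.2. *$J<\infty$, and $\limsup D_n(\tilde F_n)\le J$ with probability one.*

PROOF. For $0<y<\xi$, let $G_y$ have failure rate $u(\min(x,y))$, where $u=\varphi/\bar\Phi_\theta$. Then $G_y\in\mathfrak F_B^{M_n}$ for large $n$. The function $\log(B/g_y)$ is nonnegative and $F$-integrable, since it is at most $\log(B/f)$ on $(0,y)$ and is linear beyond $y$.

If $k\ge1$, compare $\tilde F_n$ with $G_y^{(j)}$, $j=\max(1,n-k)$. Lemma 3.1(i) permits this, since $R_{G_y}(X_j)\le u(y)n\le n^2$ for large $n$. If $k=0$, compare $\tilde F_n$ with $G_y$ itself. As $\min(k,n)/n\to\theta$, the strong law gives
$$\limsup D_n(\tilde F_n)\le\int_0^{x_\theta}\log(B/g_y)\,dF\le\int_0^\xi\log(B/g_y)\,dF.$$

Fix $y_0\in(0,\xi)$ and let $y\uparrow\xi$ through a sequence. For $y\ge y_0$, the integrand does not depend on $y$ on $(0,y_0)$, and it is at most $|\log[B/u(y_0)]|+R_{\Phi_\theta}$ on $[y_0,\xi)$. Moreover
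$$\int_0^\xi R_{\Phi_\theta}\,dF\le\int R_{\Phi_\theta}\,d\Phi_\theta=1.$$
Dominated convergence completes the proof. ||

The next lemma is stated in a form that will also serve in Section 6.

LEMMA 4.3. *With probability one the following is true. For each $n$ let $R_n:[0,\infty)\to[0,\infty]$ be convex with $R_n(0)=0$, and suppose that $G_n=1-e^{-R_n}$ satisfies $G_n(x')-G_n(x)\le B(x'-x)+o(1)$ for $x<x'$. Let points $Y_i$ and numbers $0<r_1\le\cdots\le r_n\le M_n$ satisfy*
$$X_i-n^{-5}\le Y_i\le X_i,\qquad r_i\le R_n'(Y_i+),\qquad 0<g_i\equiv r_ie^{-R_n(Y_i)}\le B.$$
*If $\limsup n^{-1}\sum\log(B/g_i)\le J$, then $\|G_n-\Phi_\theta\|\to0$.*

PROOF. We work on the event where the Glivenko-Cantelli theorem holds and Lemma 2.1(i), (ii) hold for all rational $\epsilon$. Since $\Phi_\theta$ is continuous, it is enough to identify any pointwise limit $G$ of a subsequence of $G_n$.

Such a $G$ is Lipschitz with constant $B$, so $\gamma=\sup\{x:G(x)<1\}\ge1/B$. On $[0,\gamma)$ the function $R_G$ is convex. The right derivative $g$ of $G$ satisfies $g\le B$ and $\int g\le1$.

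We first show that $\gamma\ge x_\theta$. Suppose instead that $\gamma<x<x'<x_\theta$, and put $\pi=F(x')-F(x)>0$. Call $i$ good if
$$x\le Y_i<Y_{i+1}\le x',\qquad g_i\ge\epsilon,\qquad Y_{i+1}-Y_i\ge\epsilon/n .$$
For $\epsilon<\min(1,B)$, at most $n(J+1)/\log(B/\epsilon)$ indices violate the second condition, and at most $6b\epsilon n$ violate the third. So for small fixed $\epsilon$ and large $n$ there are at least $\pi n/2$ good indices.

The numbers $z_i=\epsilon^2n^{-1}\exp R_n(Y_i)$ increase. At a good index, $R_n(Y_{i+1})\ge R_n(Y_i)+z_i$, whence $z_{i+1}\ge z_i(1+z_i)$. At the first good index, $1/z_i\le n\epsilon^{-2}\bar G_n(x)=o(n)$. Each good index lowers $1/z$ by at least $\frac12$ while $z\le1$, and at least doubles $z$ afterwards. Hence $z$ exceeds $n^{10}$ after $o(n)$ good indices, and some good $j$ has $r_j\ge nz_j/\epsilon\ge n^{10}$.

Every $g_i$ is at least $Be^{-n(J+1)}\ge e^{-n^2}$, and every $Y_{i+1}-Y_i$ is at least $n^{-4}$. Thus
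$$r_{i+1}=g_{i+1}\exp R_n(Y_{i+1})\ge\exp(n^{-4}r_i-n^2).$$
Lemma 3.1(ii) now gives $n-j\le\log^*M_n$. But $Y_j\le x'$, so $\liminf(n-j)/n\ge\bar F(x')>\theta$. This contradiction shows that $\gamma\ge x_\theta$, and hence $\gamma\ge\xi$.

Next let $0<x<x'<\xi$. If $Y_i\in[x,x')$, then $g_i\le R_n'(x'+)\bar G_n(x)$. By convexity, the upper limit of this bound is at most $r_G(x')\bar G(x)$. So the contribution of $[x,x')$ to $n^{-1}\sum\log(B/g_i)$ has lower limit at least
$$[F(x')-F(x)]\log^+\{B/[r_G(x')\bar G(x)]\}.$$
Sum over finite partitions of compact subintervals of $(0,\xi)$, refine them, and apply Fatou's lemma. The result is
$$\int_0^\xi\log(B/g)\,dF\le J.$$

If $x_\theta\le1/B$, then $J=0$, so $g=B$ almost everywhere on $(0,1/B)$. Otherwise
$$0\le\int_0^\xi\log\frac g\varphi\,dF\le\int_0^\xi(g-\varphi)\frac f\varphi\,dx\le\frac1\lambda\int_0^\xi(g-\varphi)\,dx\le0 .$$
The third inequality holds because $f/\varphi=1/\lambda$ where $\varphi<B$, while $f/\varphi\ge1/\lambda$ and $g\le\varphi$ where $\varphi=B$. Equality in $\log t\le t-1$ forces $g=\varphi$ almost everywhere on $(0,\xi)$. In either case $G=\Phi_\theta$. ||

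PROOF OF THEOREM 4.1. Combine the two lemmas, taking $G_n=\tilde F_n$, $Y_i=X_i$ and $r_i=r_{\tilde F_n}(X_i)$. ||

COROLLARY 4.4. *Let $B\ge b$ and $M_n\to\infty$, and suppose that $F$ is not uniform on $[0,1/B]$. If $\log^*M_n=o(n)$, then $\tilde F_n$ is strongly consistent, and so is every estimator in $\mathfrak F_B^{M_n}$ whose likelihood is at least that of $F$. Otherwise $\tilde F_n$ does not converge to $F$ even in probability.*

PROOF. Here $\beta>1/B$. Hence $\Phi_0=F$, whereas for $\theta>0$ the support of $\Phi_\theta$ ends at $\xi<\beta$. The assertions about $\tilde F_n$ follow from Theorem 4.1, whose proof applies along subsequences. The remaining assertion follows from Lemma 4.3, since $D_n(F)\to J$ when $\theta=0$. ||

For fixed $M$, Marshall and Proschan note that consistency can be obtained from the argument of Wald [15] and Kiefer and Wolfowitz [9]. That argument covers all estimators with likelihood at least that of $F$. Corollary 4.4 gives the exact range of $M_n$ over which this conclusion survives under a fixed density bound.

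**5. Comparison with the estimator from a trimmed sample.** Now let $M=M_n$ and $B=B_n$ both be finite. Define $k$ by (3.1), and put $N=n-k$. Let $\hat F$ be the estimator of [11] computed from $X_1,\dots,X_N$ as though they were the whole sample. It puts no mass below $X_1$, has failure rate $\sigma_i$ on $[X_i,X_{i+1})$ for $i<N$, and puts its remaining mass at $X_N$. The values $\sigma_1\le\cdots\le\sigma_{N-1}$ maximize
$$\sum_{i<N}[\log\sigma_i-\sigma_i(N-i)\Delta_i].$$

Let $\hat P_c$ and $\hat\Gamma_c$ be the quantities of Section 3 for $\sigma$, with $w_i=1$ and $W_c=N-c+1$. The scaling argument of Lemma 3.3 shows that they satisfy (3.2) and (3.3) for $c\le N$, with $N$ counted as a knot.

THEOREM 5.1. *Suppose that $n^{10}\le M_n<\infty$, $\liminf N/n>0$ and $\liminf B_nN/n>b$. If $\tilde F_n$ is a maximum likelihood estimator in $\mathfrak F^{M_n}_{B_n}$, then with probability one*
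$$\|\tilde F_n-\hat F\|=O(n^{-1}\log^3n).$$

We need two lemmas. The first is a version of Marshall's argument [10].

LEMMA 5.2. *Let $\rho_i$ and $\sigma_i$, $1\le i<a$, be any increasing sequences. Let $V_1\ge\cdots\ge V_a>0$, and put $H_c=\sum_{i<c}(\rho_i-\sigma_i)V_{i+1}\Delta_i$. Suppose that $|H_a|\le\delta$, that $H_c\ge-\delta$ at knots of $\rho$, and that $H_c\le\delta$ at knots of $\sigma$. Then*
$$\Big|\sum_{i<c}(\rho_i-\sigma_i)\Delta_i\Big|\le2\delta/V_c,\qquad c\le a.$$

PROOF. Let $c$ be the first index at which $H$ is least. If $1<c<a$, then $\rho_{c-1}<\sigma_{c-1}\le\sigma_c\le\rho_c$, so $c$ is a knot of $\rho$. Hence $H\ge-\delta$ throughout. By symmetry $H\le\delta$. Now sum $(H_{i+1}-H_i)/V_{i+1}$ by parts. ||

The second lemma uses the comparison with exponential spacings found in [11] and [3].

LEMMA 5.3. *Let $\liminf N/n>0$. With probability one, for all large $n$,*
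$$\hat\Gamma_c\le C(N-c+\log n)\quad(c\le N),\qquad\hat P_N\le C\log n.\tag{5.1}$$
*Moreover, $\|\hat F-F\|-k/n$ is $O_p(n^{-1/2})$ and tends to $0$ with probability one.*

PROOF. Given $X_{N+1}$, the points $X_1,\dots,X_N$ are an ordered sample from $F^*=\min\{1,F/F(X_{N+1})\}$, where $F^*=F$ if $N=n$. The distribution $F^*$ is IFR, since its failure rate is $r_F\bar F/[\bar F-\bar F(X_{N+1})]$. So the slopes
$$\mu_i=[R_{F^*}(X_{i+1})-R_{F^*}(X_i)]/\Delta_i,\qquad i<N,$$
increase. The variables $E_i=\mu_i(N-i)\Delta_i$ are independent standard exponentials.

Let $v\le c<v'$, where $v$ and $v'$ are consecutive knots of $\sigma$. Using $\hat\Gamma_v=\hat\Gamma_{v'}=0$, and then the monotonicity of $\mu_i$, we get
$$\hat\Gamma_c\le(v'-v)\frac{\sum_{c\le i<v'}E_i/\mu_i}{\sum_{v\le i<v'}E_i/\mu_i}\le(v'-v)\frac{\sum_{c\le i<v'}E_i}{\sum_{v\le i<v'}E_i}.$$
Take $s'=\lceil A'\log n\rceil$ with $A'$ large. By Chernoff's bounds, with probability one for large $n$, every sum of $j\ge s'$ consecutive $E_i$ lies in $[j/2,2j]$. The right side is then at most $s'$ if $v'-v\le s'$, and at most $4\max(v'-c,s')$ otherwise. This gives the first bound in (5.1). Substituting it in the identity in (3.3), with $c=N$, gives the second.

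Let $Z=\max_{c\le N}|\sum_{i<c}(1-E_i)|$, and let $\kappa$ be the supremum distance between $F^*$ and the empirical distribution of $X_1,\dots,X_N$. Put $\zeta=(Z+1)/N+\kappa$. We have
$$\sum_{i<c}(\sigma_i-\mu_i)(N-i)\Delta_i=\sum_{i<c}(1-E_i)-\hat\Gamma_c,$$
so Lemma 5.2 applies to the pair $(\sigma,\mu)$ with $a=N$ and $\delta=Z$. Write $v_c=(N-c+1)/N$ and $t_c=\bar F^*(X_c)/\bar F^*(X_1)$. Then
$$|\hat P_c+\log t_c|\le2\zeta/v_c,\qquad|t_c-v_c|\le2\kappa.$$
Thus $|e^{-\hat P_c}-v_c|\le C\zeta$ whenever $v_c\ge\zeta$. By monotonicity of the distribution functions, $\|\hat F-F^*\|\le C\zeta$.

Doob's inequality gives $EZ^4=O(N^2)$. The bound $P(\kappa>t)\le Ce^{-2Nt^2}$ of [5] gives $E\kappa^4=O(N^{-2})$. Hence $E\zeta^4=O(n^{-2})$. Finally, $\|F^*-F\|=\bar F(X_{N+1})$, and this differs from $k/n$ by at most the Kolmogorov statistic of the full sample. ||

PROOF OF THEOREM 5.1. Choose $\eta\in(0,\frac12)$ so that $(1-\eta)^3BN>nb$ for large $n$. In particular $B>b$. Take $s$ from Lemma 2.1, and put $m=\lceil(1-\eta)N\rceil+1$. We first study an arbitrary maximizer $\rho$ of the relaxed objective $L_m$. Its weights satisfy $W_1\ge(1-\eta)N$.

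Let $a$ be the first high index, which is necessarily a knot. If no index is high, put $a=n$. In that case all $w_i=1$ and $\rho_n=M$, while (3.2) gives $\rho_{n-1}\le n/\Delta_{n-1}<M$, so $a$ is again a knot. We claim that

$$0<W_a\le s/\eta,\qquad a\ge N-C\log^2n.\tag{5.2}$$

Only the case in which $a$ is high needs proof. By Lemma 3.3, $W_a>0$ and
$$B\le\rho_ae^{-P_a}\le\rho_aW_a/W_1.\tag{5.3}$$
Suppose that $W_a>s/\eta$. Then $a+s\le n$ and $W_{a+s}\ge(1-\eta)W_a$. From $\Gamma_{a+s}\ge0=\Gamma_a$ we get $\rho_aW_{a+s}(X_{a+s}-X_a)\le s$. Together with (5.3) and Lemma 2.1(iii), this yields $B\le nb/[(1-\eta)^3N]$, contrary to the choice of $\eta$. So $W_a\le s/\eta$.

Now (5.3) gives $\rho_a\ge b\eta W_1/s$. Hence
$$P_{i+s}-P_i\ge\eta(1-\eta)W_1/n,\qquad a\le i\le n-s,$$
and the right side is bounded away from zero. Also, at most $s/\eta$ indices after $a$ fail to be high, since each such index has weight one. Therefore either $a\ge n-C\log^2n$, which suffices, or some high $j\le a+C\log^2n$ has
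$$\rho_j\ge Be^{P_j}\ge\max(B,n^{10}).$$
If $j<n$, then (3.2) gives $W_{j+1}\le n/(\rho_j\Delta_j)<1$, so every later index is high. Consequently $\rho_{i+1}\ge b\exp(n^{-4}\rho_i)$ for $j\le i<n$. Lemma 3.1(ii) gives $n-j\le k+4$, and (5.2) is proved.

For large $n$, (5.2) implies $a\ge m$, so that $L_m(\rho)=L_1(\rho)$. Since $L_1\le L_m$ everywhere, every maximizer of $L_1$ also maximizes $L_m$. By Lemma 3.2 we may therefore take $\rho_i=r_{\tilde F_n}(X_i)$. Then $a\le N$; this is trivial if $k=0$, and follows from Corollary 3.4 otherwise. Put $\nu=W_1=a-1+W_a$. We have $|\nu-N|\le C\log^2n$, and $W_c=\nu-c+1$ for $c\le a$.

For $c\le a$,
$$\sum_{i<c}(\rho_i-\sigma_i)W_{i+1}\Delta_i=\hat\Gamma_c-\Gamma_c-(\nu-N)\hat P_c .$$
So Lemma 5.2 applies with $\delta=\hat\Gamma_a+|\nu-N|\hat P_N$. By (5.1) and (5.2), $\delta=O(\log^3n)$. Choose an integer $d=O(\log^3n)$ exceeding each of $\delta$, $2|\nu-N|$, $N-a$ and $\log n$. For $c\le N-d$, Lemma 5.2, (3.3) and (5.1) give
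$$|P_c-\hat P_c|\le\frac{4d}{N-c+1}\le4,\qquad e^{-\hat P_c}\le C\,\frac{N-c+1}N.$$

Since $N-d<a$, Lemma 3.2 shows that $\tilde F_n$ is the step distribution of $\rho$ on $[0,X_{N-d}]$. On that interval both cumulative failure rates vanish up to $X_1$ and are linear between observations. Hence $|\tilde F_n-\hat F|\le Cd/N$ there. At $X_{N-d}$ both survival probabilities are at most $Cd/N$, which takes care of the rest of the line. ||

COROLLARY 5.4. (i) *Under the hypotheses of Theorem 5.1,*
$$\|\tilde F_n-F\|=n^{-1}(\log^*M_n-\log^*B_n)^++O_p(n^{-1/2}).$$

(ii) *Suppose only that $n^{10}\le M_n<\infty$ and $\liminf B_n>b$. If $(\log^*M_n-\log^*B_n)^+=o(n)$, then $\tilde F_n$ is strongly consistent. Otherwise it does not converge to $F$ in probability.*

PROOF. Part (i) and the sufficiency in (ii) follow from Theorem 5.1, Lemma 5.3 and the remark after (3.1).

For necessity, suppose that $k\ge\pi n$ along a subsequence, where $0<\pi<1$. Put $j=\lceil(1-\pi)n\rceil$. With probability one, $X_j\to x_\pi\in(0,\beta)$, and Corollary 3.4 gives $\tilde f_n(X_j)=B_n$ for large $n$ in the subsequence. If $\tilde F_n\to F$ along a further subsequence, convexity of the cumulative failure rates would give $\limsup\tilde f_n(X_j)\le f(x_\pi)\le b$ along it. This contradicts $\liminf B_n>b$. ||

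**6. Rounded observations.** One may suspect that these results come from evaluating a density at single points, and that they would disappear if the likelihood were a product of probabilities. On a sufficiently fine grid they do not.

Suppose we observe only $Y_i=h\lfloor X_i/h\rfloor$. For a distribution with masses $p_j$ at $jh$, $j=0,1,\dots$, put $S_j=\sum_{l\ge j}p_l$ and $q_j=p_j/S_j$, with $q_j=1$ if $S_j=0$. As in [11], the distribution is discrete IFR if $q_j$ increases. Let $\mathfrak D_{B,h}$ be the class of discrete IFR distributions with all $p_j\le Bh$. If $B\ge b$, this class contains the distribution of a rounded observation.

A maximum likelihood estimator in $\mathfrak D_{B,h}$ exists. Indeed, the likelihood is a continuous function of finitely many $q_j$, which range over a compact set, and the later $q_j$ may be taken constant.

THEOREM 6.1. *Let $B\ge b$ and $h_n\le n^{-5}$. If $\min\{1,n^{-1}\log^*(1/h_n)\}\to\theta$, then with probability one the distribution functions of maximum likelihood estimators in $\mathfrak D_{B,h_n}$ converge uniformly to $\Phi_\theta$. Consequently, for $h_n\le n^{-5}$ and $F$ not uniform on $[0,1/B]$, these estimators are consistent if and only if $\log^*(1/h_n)=o(n)$.*

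PROOF. Let $p$ be a maximizer. Let $R_n$ interpolate the values $R_n(jh)=-\log S_j$ linearly, and be infinite beyond the last atom if there is one. Then $R_n$ is convex, and $G_n=1-e^{-R_n}$ is within $Bh$ of the distribution function of $p$. Put $r_i=q_{Y_i/h}/h$ and $M_n=1/h$. Then $g_i=p_{Y_i/h}/h$, and all the hypotheses of Lemma 4.3 are immediate except the last.

To verify the last one, let $M'=h^{-1/2}$. Since $\log^*M_n-1\le\log^*M'\le\log^*M_n$, this bound gives the same $\theta$. By Lemma 3.2, some step distribution $G$ maximizes the likelihood of the unrounded sample over $\mathfrak F_B^{M'}$. By Lemma 2.1(i), $G(h)=0$. Hence the masses
$$p'_j=G((j+2)h)-G((j+1)h),\qquad j\ge0,$$
define a member of $\mathfrak D_{B,h}$.

For $y\ge X_i$ we have $g(y)\ge g(X_i)e^{-M'(y-X_i)}$. So $p'_{Y_i/h}\ge h\,g(X_i)e^{-2\sqrt h}$. The likelihood of $p$ is at least that of $p'$, and therefore
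$$n^{-1}\sum\log(B/g_i)\le D_n(G)+2\sqrt h .$$
By Lemma 4.2 the upper limit of the right side is at most $J$, so Lemma 4.3 applies. The criterion for consistency follows as in Corollary 4.4. ||
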